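\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathds{E}}

\begin{document}

\title{Stealthy Secret Key Generation from Finite Memoryless Sources: A Short Proof of the Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secret key generation from a memoryless source with finite alphabets, where the public discussion must look like uniform noise to the warden Willie. Lin, Janda, and Jorswieck showed that the classical lower and upper bounds on the secret key capacity survive this stealth constraint. We give a short, self-contained proof of their theorem. The public message of their scheme is a universal hash of everything that Alice holds, and one application of Jensen's inequality bounds the conditional entropy of such a hash from below. Conditioned on the key and Willie's observation, this bound gives strong secrecy and stealth. Conditioned on Bob's observation, the \textit{same} bound gives reliability. Neither typical sequences nor a separate coding theorem is needed. The upper bound follows from the classical argument, which is included in full.
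\end{abstract}

\section{Introduction}

Two parties, Alice and Bob, can turn correlated observations into a secret key by talking in public. Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} bounded the rate of such secret key generation (SKG). Even if the key stays secret, however, the discussion may tell a warden Willie that a key is being made. For wiretap channels, Hou and Kramer \cite{HK_stealth} addressed this concern by \textit{effective secrecy}, a single divergence that measures both leakage and lack of \textit{stealth}. Lin, Janda, and Jorswieck carried this criterion over to the source model. Their main result \cite[Theorem 1]{LJJ} is that the classical bounds remain valid for stealthy SKG (SSKG). The subject is pursued further in \cite{LJJS}.

The work in that theorem lies in the lower bound, which is usually proved in two parts. A channel coding or Slepian--Wolf theorem shows that Bob can decode. A resolvability or privacy amplification theorem shows that Willie learns nothing. In \cite{LJJ} the first part is cited, and the second is a random coding computation followed by estimates over typical and atypical sequences. The same division appears in proofs for ordinary SKG and wiretap coding by hashing \cite{Hayashi, RR}, by random binning \cite{YAG}, and recently by convex splitting \cite{Wilde}.

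Here we show that one part suffices. Let $A$ be everything that Alice holds, and let the public message $\bm F$ be a function of $A$. Willie is defeated if $\bm F$ has almost maximal entropy given his observation and the key. Bob succeeds if, given his observation, $\bm F$ has almost as much entropy as $A$. Thus both requirements ask for a \textit{lower} bound on a conditional entropy of $\bm F$. Our contribution is a proof built on this observation:
\begin{itemize}
\item We view the encoder of \cite{LJJ}, unchanged, as a universal hash of the key, the confusion message, and the source sequence together.
\item We obtain reliability, strong secrecy, and stealth from one entropy inequality for this hash, for every memoryless source with finite alphabets. The error probability and the divergence vanish exponentially at every positive rate below the lower bound.
\end{itemize}
The theorem, the scheme, and the individual tools are known, and they are credited where they appear. We do not treat the further statements of \cite{LJJ} on stochastically degraded and Gaussian sources.

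Section \ref{Sec_model} fixes the model, and Section \ref{Sec_main} contains the theorem and its complete proof. Section \ref{Sec_compare} compares the proof with earlier ones, and Section \ref{Sec_conclusion} is a brief summary.

\emph{Notation}: Random variables are in upper case and their alphabets are calligraphic. We write $X^i=(X_1,\ldots,X_i)$, and $X-Y-Z$ for a Markov chain. Entropy, mutual information, and divergence are $H$, $I$, and $D$. An expression such as $P_{X|Y}(X|Y)$ is a random variable, which is positive with probability one. Logarithms are natural, so rates are in nats.

\section{Preliminaries and System Model}\label{Sec_model}

Alice, Bob, and Willie observe $X^n$, $Y^n$, and $Z^n$, respectively. The triples $(X_i,Y_i,Z_i)$ are independent, with a common distribution $P_{XYZ}$ on a finite set $\mathcal X\times\mathcal Y\times\mathcal Z$. Alice and Bob also have local randomness $\Omega_X$ and $\Omega_Y$, independent of each other and of the source. They exchange public messages $\bm F=(F_1,\ldots,F_r)$ over finite alphabets, with no rate limit. Each message is a function of its sender's observation and local randomness, and of the earlier messages. Afterwards one party computes a key $K$, and the other an estimate $\hat K$, from its own data and $\bm F$. Both take values in $\{1,\ldots,L\}$, where $L=\lceil e^{nR}\rceil$.

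Willie compares what he sees with a meaningless discussion. In \cite{LJJ} this is $U^n\oplus X^n$, where $U^n$ is uniform on $\mathcal X^n$ and independent of the source, and $\oplus$ is symbolwise addition modulo $|\mathcal X|$. If Bob speaks, $Y$ replaces $X$. Such a discussion is uniform and independent of $Z^n$, so the reference distribution is
\begin{align}\label{EQ_Q}
Q_{Z^n\bm F}=P_{Z^n}P_{\textsf{Unif}},
\end{align}
where $P_{\textsf{Unif}}$ is uniform on the alphabet of $\bm F$. The constraints are reliability, uniformity,\footnote{The uniformity constraint is printed in \cite{LJJ} as $R-H(K)\le\epsilon$, but it is used there in the form \eqref{EQ_unif}.} and effective secrecy:
\begin{align}
\Pr(K\neq\hat K)&\le\epsilon,\label{EQ_Pe}\\
\log L-H(K)&\le\epsilon,\label{EQ_unif}\\
D(P_{KZ^n\bm F}\|P_KQ_{Z^n\bm F})=I(K;Z^n,\bm F)+D(P_{Z^n\bm F}\|Q_{Z^n\bm F})&\le\epsilon.\label{EQ_eff}
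\end{align}

\begin{definition}
A rate $R\ge0$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol satisfies \eqref{EQ_Pe}--\eqref{EQ_eff}. The stealthy secret key capacity $C_{SK}^{Eff}$ is the supremum of the achievable rates.
\end{definition}

\begin{definition}[Carter and Wegman \cite{CW}]
A random map $\Phi$ into a set of $N$ elements is a \textit{universal hash} if $\Pr(\Phi(a)=\Phi(a'))\le1/N$ whenever $a\neq a'$.
\end{definition}

\section{Main Result and Proof}\label{Sec_main}

\begin{Theo}[{\cite[Theorem 1]{LJJ}}]\label{TH_main}
For every memoryless source $(\mathcal X,\mathcal Y,\mathcal Z,P_{XYZ})$ with finite alphabets, and with the reference distribution \eqref{EQ_Q},
\begin{align}
\max\{I(X;Y)-I(X;Z),\,I(X;Y)-I(Y;Z)\}\le C_{SK}^{Eff}\le\min\{I(X;Y),\,I(X;Y|Z)\}.\notag
\end{align}
\end{Theo}

Under $X-Y-Z$ we have $I(X;Y|Z)=I(X;Y,Z)-I(X;Z)=I(X;Y)-I(X;Z)$, so the bounds meet.

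\begin{coro}[{\cite[Corollary 1]{LJJ}}]
If in addition $X-Y-Z$, then $C_{SK}^{Eff}=I(X;Y)-I(X;Z)$.
\end{coro}

\subsection{Lower Bound of $C_{SK}^{Eff}$}

The only random coding estimate is the following lemma. Its two bounds come from one inequality, read in two ways.

\begin{lemma}\label{Lemma_hash}
Let $A$ and $S$ be finite-valued, and let $\Phi$ be a universal hash from $\mathcal A$ into a set of $N$ elements, independent of $(A,S)$. Put $F=\Phi(A)$ and $T=N\,P_{A|S}(A|S)$. Then, for $0<\rho\le1$,
\begin{align}
\log N-H(F|S,\Phi)&\le\E[T^{\rho}]/\rho,\label{EQ_hide}\\
H(A|F,S,\Phi)&\le\E[T^{-\rho}]/\rho.\label{EQ_reveal}
\end{align}
\end{lemma}

\begin{proof}
We have
\begin{align}
H(F|S,\Phi)&=-\E\log\sum_{a}P_{A|S}(a|S)\,\mathds 1\{\Phi(a)=\Phi(A)\}\notag\\
&\ge-\E\log\left(P_{A|S}(A|S)+\frac1N\right),\label{EQ_key}
\end{align}
by Jensen's inequality for the average over $\Phi$ with $(A,S)$ fixed. Indeed, the term $a=A$ equals $P_{A|S}(A|S)$, and the other terms together have mean at most $1/N$. Factoring out $1/N$ or $P_{A|S}(A|S)$, we can write the right side of \eqref{EQ_key} as
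\begin{align}
\log N-\E\log(1+T)\qquad\text{or as}\qquad H(A|S)-\E\log(1+T^{-1}).\notag
\end{align}
For $t\geq0$ we have $\rho\log(1+t)\le\log(1+t^\rho)\le t^\rho$. So the first form gives \eqref{EQ_hide}. The second gives \eqref{EQ_reveal}, since $H(A|F,S,\Phi)=H(A|S)-H(F|S,\Phi)$ by the chain rule.
\end{proof}

\textit{The scheme.} We use Maurer's construction \cite{Maurer}, as in \cite{LJJ}. Rate zero is trivially achievable, so let $0<R<I(X;Y)-I(X;Z)=H(X|Z)-H(X|Y)$. Put $q=|\mathcal X|$ and choose $R_1$ with
\begin{align}\label{EQ_rates}
R+R_1+H(X|Y)<\log q<R_1+H(X|Z).
\end{align}
Then $R_1>0$, because $H(X|Z)\le\log q$. Let $L_1=\lceil e^{nR_1}\rceil$. Alice draws the key $K$ and a confusion message $W$ uniformly from $\{1,\ldots,L\}\times\{1,\ldots,L_1\}$, independently of the source. She holds $A=(K,W,X^n)$ and sends
\begin{align}
\bm F=\Phi(A)\triangleq U^n(K,W)\oplus X^n,\notag
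\end{align}
where $\{U^n(k,w)\}$ is a public codebook in $\mathcal X^n$. Bob finds a most probable value of $A$ given $(\bm F,Y^n)$, and $\hat K$ is its first component.

For each fixed codebook, the left side of \eqref{EQ_unif} is zero, and
\begin{align}
D(P_{KZ^n\bm F}\|P_KQ_{Z^n\bm F})&\overset{(a)}=\log q^n-H(\bm F|K,Z^n),\label{EQ_Willie}\\
\Pr(K\neq\hat K)&\le\E\left[1-\max_aP_{A|\bm FY^n}(a|\bm F,Y^n)\right]\overset{(b)}\le H(A|\bm F,Y^n),\label{EQ_Bob}
\end{align}
where (a) uses \eqref{EQ_Q} and the independence of $K$ and $Z^n$; (b) follows on taking $a=A$ and using $1-p\le-\log p$.

\textit{The analysis.} Draw the codewords uniformly from $\mathcal X^n$, independently of each other and of everything else. Then $\Phi$ is a universal hash with $N=q^n$. Indeed, distinct inputs with the same $(k,w)$ never collide, and inputs with different $(k,w)$ collide with probability $q^{-n}$.

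For Willie, apply \eqref{EQ_hide} with $S=(K,Z^n)$. Here $T=q^nL_1^{-1}\prod_iP_{X|Z}(X_i|Z_i)$, and the factors are independent. So the codebook average of \eqref{EQ_Willie} is at most $\alpha(\rho)^n/\rho$, where
\begin{align}
\alpha(\rho)=\E\left[\left(q\,e^{-R_1}P_{X|Z}(X|Z)\right)^{\rho}\right].\notag
\end{align}
For Bob, apply \eqref{EQ_reveal} with $S=Y^n$. Here $T=q^n(LL_1)^{-1}\prod_iP_{X|Y}(X_i|Y_i)$, and $LL_1\le4e^{n(R+R_1)}$. So the codebook average of \eqref{EQ_Bob} is at most $4\beta(\rho)^n/\rho$, where
\begin{align}
\beta(\rho)=\E\left[\left(q\,e^{-R-R_1}P_{X|Y}(X|Y)\right)^{-\rho}\right].\notag
\end{align}
Both functions are finite sums of exponentials in $\rho$, with $\alpha(0)=\beta(0)=1$. By \eqref{EQ_rates},
\begin{align}
\alpha'(0)=\log q-R_1-H(X|Z)<0,\qquad\beta'(0)=R+R_1+H(X|Y)-\log q<0.\notag
\end{align}
Fix $\rho\in(0,1]$ so small that $\alpha(\rho)<1$ and $\beta(\rho)<1$. For each $n$, some codebook does at least as well as the average, and for it
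\begin{align}\label{EQ_final}
\Pr(K\neq\hat K)+D(P_{KZ^n\bm F}\|P_KQ_{Z^n\bm F})\le\frac{\alpha(\rho)^n+4\beta(\rho)^n}{\rho}\longrightarrow0.
\end{align}
Hence $R$ is achievable. Letting Bob draw the key and speak gives the bound $I(X;Y)-I(Y;Z)$ in the same way.\hfill$\square$

\subsection{Upper Bound of $C_{SK}^{Eff}$}

This is the classical argument of \cite{Maurer, AC}. We treat both bounds at once by letting $S$ be either $Z^n$ or a constant. Put $V_X=(X^n,\Omega_X)$ and $V_Y=(Y^n,\Omega_Y)$. If Alice sends $F_j$, then $F_j$ is a function of $(V_X,F^{j-1})$, so
\begin{align}
I(V_X;V_Y|S,F^{j-1})=I(V_X,F_j;V_Y|S,F^{j-1})\ge I(V_X;V_Y|S,F^{j}).\notag
\end{align}
The outer inequality holds by symmetry if Bob sends $F_j$. Data processing, induction on $j$, and the independence of the local randomness now give
\begin{align}\label{EQ_monotone}
I(K;\hat K|S,\bm F)\le I(V_X;V_Y|S,\bm F)\le I(V_X;V_Y|S)=I(X^n;Y^n|S).
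\end{align}
Therefore every protocol satisfying \eqref{EQ_Pe}--\eqref{EQ_eff} has
\begin{align}
\log L&\overset{(a)}\le H(K|S,\bm F)+2\epsilon\notag\\
&\le I(K;\hat K|S,\bm F)+H(K|\hat K)+2\epsilon\notag\\
&\overset{(b)}\le I(X^n;Y^n|S)+\log2+\epsilon\log L+2\epsilon,\notag
\end{align}
where (a) uses \eqref{EQ_unif} and $I(K;S,\bm F)\le I(K;Z^n,\bm F)\le\epsilon$; (b) uses \eqref{EQ_monotone} and Fano's inequality. The term $I(X^n;Y^n|S)$ is $nI(X;Y|Z)$ or $nI(X;Y)$, according to the choice of $S$. Dividing by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, we get $R\le\min\{I(X;Y),I(X;Y|Z)\}$. Theorem \ref{TH_main} is proved.\hfill$\square$

\begin{rmk}
The result does not depend on three conventions of Section \ref{Sec_model}.
\begin{itemize}
\item \textit{The class of protocols.} The lower bound uses only the scheme of \cite{LJJ}, with one message of $n$ symbols. The upper bound covers interactive protocols and any reference distribution.
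\item \textit{The public alphabet.} Suppose that Bob must also use the alphabet $\mathcal X$, where $|\mathcal X|\ge2$ (otherwise the capacity is zero). Regard $\mathcal Y$ as a subset of $\mathcal X^c$ for some integer $c$. The proof allows letters of probability zero, so it applies with $q=|\mathcal X|^c$.
\item \textit{The holder of $K$.} In our scheme \eqref{EQ_unif} and \eqref{EQ_eff} also hold for $\hat K$ when $n$ is large. Replacing $K$ by $\hat K$ raises their left sides by at most $H(K|\hat K)$ and $H(\hat K|K)$, respectively. Both tend to zero by Fano's inequality, since the error probability in \eqref{EQ_final} is exponentially small.
\end{itemize}
\end{rmk}

\section{On the Relation to Earlier Proofs}\label{Sec_compare}

The closest earlier work is that of Hayashi. Inequality \eqref{EQ_hide} is \cite[Theorem 1]{Hayashi}, which extends the case $\rho=1$ due to Bennett, Brassard, Cr\'epeau, and Maurer \cite{BBCM}. The step \eqref{EQ_key} is the hashing form of the Jensen argument of Hou and Kramer \cite{HK_res, HK_stealth}, on which \cite{LJJ} also relies. Tan and Hayashi \cite{TH} study bounds of the type \eqref{EQ_reveal} and their link to maximum a posteriori decoding. The collision count for $\Phi$ is the one behind the XOR form of the leftover hash lemma of Dodis and Smith \cite{DS}. Other links between decoding and hiding are also known: Muramatsu and Miyake \cite{MM} derive both from one property of a hash ensemble, and Renes \cite{Renes} relates them by a quantum duality.

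What we add is the use of \eqref{EQ_key}, for one hash of $(K,W,X^n)$, as the whole achievability proof. We have not seen this arrangement elsewhere. It saves the following steps.
\begin{itemize}
\item The proof in \cite{LJJ} needs the channel coding theorem for Bob, and so does an application of \cite{HK_stealth} to Maurer's conceptual wiretap channel. For Willie, both follow the Jensen step by a split into typical and atypical sequences. Neither the coding theorem nor the split occurs here.
\item The construction in \cite[Secs. III and VI]{Hayashi}, given there for ordinary secrecy, combines a channel code with a separate hash function. It takes reliability from Gallager's bound. Here there is one random object, and no decoding bound is imported.
\item One can also adapt reconciliation followed by privacy amplification \cite{RR, YAG}. Alice then extracts both a public message and a key from $X^n$, and pads the message to length $n$. Even with \eqref{EQ_hide} as the extraction lemma, that route uses two hash values and a separate Slepian--Wolf argument. Here reliability costs only the chain rule and $1-p\le-\log p$, once \eqref{EQ_key} has been proved for secrecy.
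\end{itemize}

\section{Conclusion}\label{Sec_conclusion}

We have reproved the SSKG capacity bounds of \cite{LJJ} for memoryless sources with finite alphabets. By \eqref{EQ_rates}, the length of the public message lies between two uncertainties about Alice's data: that of Bob, and that of Willie when he is also given the key. Inequality \eqref{EQ_key} shows that the message resolves the smaller uncertainty and looks uniform under the larger one. Reliability, strong secrecy, and stealth follow together.

\end{document}
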